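# A one-lemma proof of the robustness of policy iteration for linear quadratic control

Claude

*Autonomous unpublished manuscript*

**Abstract** Cui and Jiang showed that policy iteration for the linear quadratic regulator is small-disturbance input-to-state stable, with explicit bounds on the admissible noise and on the resulting error. This paper gives a short proof of their theorem that covers discrete and continuous time at once. The system is assumed stabilizable, the weights positive definite, and the initial gain stabilizing. The error made in an iteration is charged to a fraction of the stage cost of the new gain. One completion of squares then gives a matrix inequality which, evaluated at the current gain and at the optimal gain, yields both the stability of the new gain and a Lyapunov estimate. The resulting noise bounds, rates and error bounds are at least as good as the original ones. For discrete-time systems, the same lemma also gives a noise bound, a rate and an ultimate error bound that do not depend on the initial gain.

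**Keywords** Policy iteration (PI) · Input-to-state stability (ISS) · Linear quadratic regulator (LQR) · Relaxed dynamic programming

## 1 Introduction

Many reinforcement learning methods alternate between evaluating a control policy and improving it [1]. For the linear quadratic regulator (LQR), this alternation is the policy iteration (PI) of Kleinman [2] and Hewer [3], which is also a Gauss–Newton method for the quadratic cost [4]. When the evaluation is computed from data, every iteration carries an error. One would like to know that small errors neither destabilize the controller nor accumulate.

Input-to-state stability (ISS) [5] is a natural language for this question. Pang and Jiang [6] and Pang, Bian and Jiang [7] proved small-disturbance ISS of PI, in discrete and continuous time respectively, by extending a local analysis along trajectories. Cui and Jiang [8, Theorems 1 and 2] obtained explicit noise bounds and a quadratic error bound from a Lyapunov function. Their proof treats the two time domains separately and passes through nine lemmas. Among related results, Krauth, Tu and Recht [9] gave a finite-time analysis in discrete time based on a contraction property of the Riccati map. Robustness to model errors is studied in [10], and explicit local estimates with matching lower bounds are given in [11]. Small-disturbance ISS of Gauss–Newton iterations is proved in [12] under a gain-dependent restriction on the step size.

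This paper makes three contributions. First, both theorems of [8] are derived from a single lemma, with no loss in any constant. The proof needs no local analysis, compactness argument or matrix exponential estimate, and it does not use the convergence of exact PI. Its only external inputs are Lyapunov's theorem and the classical solution of the LQR problem. Second, the lemma gives a noise bound that keeps all iterates stabilizing from any stabilizing initial gain, together with a global ISS estimate in discrete time. Third, the robustness of the learning-based algorithm of [8] follows as a short corollary.

Several ingredients are borrowed. The Lyapunov function and the form of the constants come from [8]. Comparing the new policy with the current and the optimal ones is the classical approach to approximate PI [13], and the comparison with the optimal gain is the gradient dominance argument of [4]. Giving up a fraction of the stage cost is the idea of relaxed dynamic programming [14, 15]. It was used for approximate value iteration in [16], and a related condition on residuals appears in the inexact Kleinman–Newton method [17]. The simplification comes from applying this relaxation to the stage cost of the *new* gain before any norm or trace is taken. Stability, invariance and contraction then all follow from one inequality.

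Section 2 recalls the LQR problem and PI. Section 3 contains the lemma and the robustness theorems. Section 4 treats learning-based PI, Section 5 gives an example in which the lemma is sharp, and Section 6 concludes.

**Notations** $\mathbb S^n$ is the set of real symmetric $n\times n$ matrices, ordered by $\preceq$, and $\underline\lambda(\cdot)$ is the smallest eigenvalue. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For a sequence of matrices, $\|X\|_\infty=\sup_i\|X_i\|$. A matrix $U\in\mathbb S^{n+m}$ has blocks $U_{xx}\in\mathbb S^n$, $U_{ux}\in\mathbb R^{m\times n}$ and $U_{uu}\in\mathbb S^m$. For $L\in\mathbb R^{m\times n}$,

$$\mathcal H(U,L)=U_{xx}-L^{\mathrm T}U_{ux}-U_{ux}^{\mathrm T}L+L^{\mathrm T}U_{uu}L .$$

DT and CT stand for discrete and continuous time. A statement that names neither applies to both.

## 2 Preliminaries and problem formulation

### 2.1 The LQR problem

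Consider the system

$$x_{k+1}=Ax_k+Bu_k\quad(\text{DT}),\qquad \dot x=Ax+Bu\quad(\text{CT}), \tag{1}$$

with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The cost is the sum (DT) or the integral (CT) of $x^{\mathrm T}Qx+u^{\mathrm T}Ru$ over an infinite horizon.

**Assumption 1** The pair $(A,B)$ is stabilizable, $Q\succ0$ and $R\succ0$.

For the feedback $u=-Lx$, let $A_L=A-BL$ and $C_L=Q+L^{\mathrm T}RL$. The gain $L$ is *stabilizing* if $A_L$ is Schur (DT) or Hurwitz (CT). Define a linear operator on $\mathbb S^n$ by

$$\mathcal D_L(X)=X-A_L^{\mathrm T}XA_L\quad(\text{DT}),\qquad \mathcal D_L(X)=-A_L^{\mathrm T}X-XA_L\quad(\text{CT}). \tag{2}$$

We use three textbook facts [18, 19].

- **(F1)** If $X\succ0$ and $\mathcal D_L(X)\succ0$, then $L$ is stabilizing.
- **(F2)** If $L$ is stabilizing, then $\mathcal D_L$ is invertible, and $\mathcal D_L^{-1}(Y)$ equals $\sum_{k\ge0}(A_L^{\mathrm T})^kYA_L^k$ (DT) or $\int_0^\infty e^{A_L^{\mathrm T}t}Ye^{A_Lt}\,\mathrm dt$ (CT). In particular, $\mathcal D_L^{-1}$ preserves $\preceq$, and the cost matrix $V_L:=\mathcal D_L^{-1}(C_L)$ is positive definite.
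- **(F3)** There is a stabilizing gain $L^*$ whose cost matrix $V^*:=V_{L^*}$ satisfies $V^*\preceq V_L$ for every stabilizing $L$. In CT, $L^*=R^{-1}B^{\mathrm T}V^*$.

### 2.2 Policy iteration

For $V\in\mathbb S^n$, let $G(V)$ be

$$\begin{bmatrix}Q+A^{\mathrm T}VA-V&A^{\mathrm T}VB\\ B^{\mathrm T}VA&R+B^{\mathrm T}VB\end{bmatrix}\ (\text{DT}),\qquad \begin{bmatrix}Q+A^{\mathrm T}V+VA&VB\\ B^{\mathrm T}V&R\end{bmatrix}\ (\text{CT}). \tag{3}$$

(The term $-V$ is missing from [8, Eq. (6)]. It is needed for the evaluation equation and does not enter the update.) Expanding $\mathcal H$ shows that, for every gain $K$,

$$\mathcal H(G(V),K)=C_K-\mathcal D_K(V). \tag{4}$$

Exact PI replaces a stabilizing gain $L$ by $G_{uu}(V_L)^{-1}G_{ux}(V_L)$. Its inexact version starts from a stabilizing gain $L_0$ and repeats the following steps.

**Procedure 1** (Inexact PI)

1. *Policy evaluation: obtain $\hat G_i=G(V_{L_i})+\Delta G_i$, where $\Delta G_i\in\mathbb S^{n+m}$ is an unknown error.*
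2. *Policy improvement: set $L_{i+1}=\hat G_{uu,i}^{-1}\hat G_{ux,i}$.*

This is Procedure 3 (DT) and Procedure 4 (CT) of [8]. It is *well defined* if every $\hat G_{uu,i}$ is invertible and every $L_i$ is stabilizing.

### 2.3 Problem formulation

For a stabilizing gain $L$ and $h>0$, let

$$J(L)=\operatorname{Tr}V_L,\qquad J^*=\operatorname{Tr}V^*,\qquad \mathcal V(L)=J(L)-J^*,$$

$$\mathcal L_h=\{L\text{ stabilizing}:\mathcal V(L)\le h\}.$$

Since $V_L-V^*\succeq0$,

$$\|V_L-V^*\|_F\le\mathcal V(L)\le\sqrt n\,\|V_L-V^*\|_F. \tag{5}$$

**Problem 1** *Given $h>0$, find an explicit noise level below which Procedure 1, started in $\mathcal L_h$, is well defined and stays in $\mathcal L_h$. Bound $\|V_{L_i}-V^*\|_F$ by a decaying function of the initial error plus a quadratic function of the noise.*

## 3 Robustness analysis of policy iteration

### 3.1 A one-step estimate

Let $\nu(L)=1$ in DT and $\nu(L)=2\|A_L\|$ in CT. Then

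$$\mathcal D_L(Z)\preceq\nu(L)\operatorname{Tr}(Z)\,I\qquad\text{for all }Z\succeq0. \tag{6}$$

Indeed, $\mathcal D_L(Z)\preceq Z$ in DT, $\|\mathcal D_L(Z)\|\le2\|A_L\|\|Z\|$ in CT, and $\|Z\|\le\operatorname{Tr}Z$. Put

$$a=\operatorname{Tr}\mathcal D_{L^*}^{-1}(I).$$

Taking $L=L^*$ and $Z=\mathcal D_{L^*}^{-1}(I)$ in (6) gives $a\,\nu(L^*)\ge1$.

**Lemma 1** *Let Assumption 1 hold, let $L$ be stabilizing, and write $V=V_L$ and $G=G(V)$. Let $L^+$ be any gain whose residual $N=G_{ux}-G_{uu}L^+$ satisfies*

$$N^{\mathrm T}G_{uu}^{-1}N\preceq\varepsilon\,C_{L^+} \tag{7}$$

*for some $\varepsilon\in[0,1)$. Then $L^+$ is stabilizing and, for every positive $c\ge\nu(L^+)$,*

$$\mathcal V(L^+)\le\Big(1-\frac1{ac}\Big)\mathcal V(L)+\varepsilon J(L^+). \tag{8}$$

**Proof** Let $K$ be any gain and put $E=K-L^+$. Completing the square,

$$\mathcal H(G,K)-\mathcal H(G,L^+)=E^{\mathrm T}G_{uu}E-E^{\mathrm T}N-N^{\mathrm T}E\succeq-N^{\mathrm T}G_{uu}^{-1}N .$$

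By (4) and (7), this implies

$$\mathcal D_K(V)-C_K\preceq\mathcal D_{L^+}(V)-(1-\varepsilon)C_{L^+}. \tag{9}$$

*Take $K=L$.* The left side of (9) vanishes, so $\mathcal D_{L^+}(V)\succ0$ and $L^+$ is stabilizing by (F1). The right side of (9) therefore equals $\mathcal D_{L^+}(Z)$, where $Z=V-(1-\varepsilon)V_{L^+}$. It is positive semidefinite, so $Z\succeq0$ by (F2).

*Take $K=L^*$.* By (9) and (6),

$$\mathcal D_{L^*}(V-V^*)\preceq\mathcal D_{L^+}(Z)\preceq c\operatorname{Tr}(Z)\,I .$$

Applying $\mathcal D_{L^*}^{-1}$ and taking traces gives $\mathcal V(L)\le ac\operatorname{Tr}Z$. Since $\operatorname{Tr}Z=\mathcal V(L)-\mathcal V(L^+)+\varepsilon J(L^+)$, this is (8). □

### 3.2 Small-disturbance ISS

It remains to check (7) for Procedure 1. Dropping the index $i$, the update $\hat G_{uu}L^+=\hat G_{ux}$ says that

$$N=\Delta G_{uu}L^+-\Delta G_{ux}. \tag{10}$$

Let $q=\underline\lambda(Q)$, and let $r$ and $\bar r$ be the smallest and largest eigenvalues of $G_{uu}(V^*)$. By (F3), $G_{uu}(V_L)\succeq rI$ for every stabilizing $L$. Given $h>0$, put $p=h+J^*$ and

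$$\begin{aligned}&g=\|A\|\|B\|p, && c=1 &&(\text{DT}),\\ &g=\|B\|p, && c=2\big(\|A\|+\|BR^{-1}B^{\mathrm T}\|p+\|B\|\sqrt{q/\|R\|}\big) &&(\text{CT}).\end{aligned}$$

On $\mathcal L_h$ we have $\|V_L\|\le p$, and hence $\|G_{ux}(V_L)\|\le g$. Also $c\ge\nu(L^*)$ by (F3), so $ac\ge1$. Finally, let

$$s=\frac{2(r+g)}{r^2},\qquad \gamma=\frac{ac\,p\,\bar r}{q}.$$

**Theorem 1** *Let Assumption 1 hold, and let $h>0$ and $L_0\in\mathcal L_h$. Suppose that*

$$\|\Delta G\|_\infty\le\delta\le\min\Big\{\frac r2,\ \frac1s\sqrt{\frac h\gamma}\Big\}. \tag{11}$$

*Then Procedure 1 is well defined and, for all $i\ge0$, $L_i\in\mathcal L_h$ and*

$$\mathcal V(L_i)\le\Big(1-\frac1{ac}\Big)^i\mathcal V(L_0)+\gamma(s\delta)^2. \tag{12}$$

*In particular, Procedure 1 is small-disturbance ISS in the sense of [8]:*

$$\|V_{L_i}-V^*\|_F\le\sqrt n\Big(1-\frac1{ac}\Big)^i\|V_{L_0}-V^*\|_F+\gamma(s\delta)^2. \tag{13}$$

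**Proof** Put $\varepsilon=\bar r(s\delta)^2/q$. By (11), $\varepsilon p\le h/(ac)$. Since $ac\ge1$ and $h<p$, we have $\varepsilon<1$.

Suppose that $L=L_i\in\mathcal L_h$. As $\hat G_{uu}\succeq(r/2)I$ and $\|\hat G_{ux}\|\le g+r/2$, the gain $L^+=L_{i+1}$ exists and $\|L^+\|\le1+2g/r$. By (10), $\|N\|\le rs\delta$. Hence

$$N^{\mathrm T}G_{uu}^{-1}N\preceq r(s\delta)^2I\preceq\varepsilon Q\preceq\varepsilon C_{L^+}.$$

Moreover, $\nu(L^+)\le c$. In DT this is trivial. In CT it holds because $A_{L^+}=A-BR^{-1}B^{\mathrm T}V_L+BR^{-1}N$ and $\|R^{-1}N\|\le s\delta\le\sqrt{q/\|R\|}$. Thus Lemma 1 applies.

Substituting $\mathcal V(L)\le h$ and $J(L^+)=\mathcal V(L^+)-h+p$ into (8) gives

$$(1-\varepsilon)\big(\mathcal V(L^+)-h\big)\le\varepsilon p-\frac h{ac}\le0 .$$

So $L^+\in\mathcal L_h$, and by induction all iterates exist and lie in $\mathcal L_h$. Now $J(L_{i+1})\le p$, and (8) yields

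$$\mathcal V(L_{i+1})\le\Big(1-\frac1{ac}\Big)\mathcal V(L_i)+\varepsilon p .$$

Summing the geometric series gives (12), because $ac\,\varepsilon p=\gamma(s\delta)^2$. Then (13) follows from (5). □

**Remark 1** Theorem 1 contains Theorems 1 and 2 of [8], including their explicit constants. The symbols correspond as follows.

| This paper | [8], DT | [8], CT |
|---|---|---|
| $r$ | $b_3$ | $e_3$ |
| $s$ | $b_5(h)$ | $e_5(h)$ |
| $a$ | $a$ | $d$ |
| $c$ | $1$ | $2e_2(h)$ |

In DT, the hypothesis and the estimate of [8] (see Eqs. (44), (48) and (49) there) are (11) and (13) with $\gamma$ replaced by

$$ab_2(h)=\frac{ap\,(\|R\|+\|B\|^2p)}{q}\ge\gamma .$$

In CT (Eqs. (83), (88) and (89) there), they are (11) and (13) with $ac$ replaced by the larger number $ac/\log(5/4)$, both in the rate and in $\gamma$. Each replacement strengthens the hypothesis and weakens the conclusion. Controllability, which is assumed in [8], implies stabilizability.

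**Remark 2** In [8, Eqs. (42) and (80)], a bound that is valid on the sublevel set is applied to the new gain before that gain is known to lie in the set. Keeping the unknown $J(L^+)$ on the right side of (8) avoids this step.

### 3.3 Bounds independent of the initial gain

The proof above used only the part $Q$ of the stage cost $C_{L^+}$. Using all of it removes the need to bound $\|L^+\|$. Let $\mu=\min\{q,\underline\lambda(R)\}$.

**Theorem 2** *Let Assumption 1 hold, let $L_0$ be any stabilizing gain, and let $\|\Delta G\|_\infty\le\delta$.*

1. *If $\delta^2<r\mu$, then Procedure 1 is well defined, in both DT and CT.*
2. *In DT, if $\delta^2\le r\mu/(2a)$, then for all $i\ge0$,*

$$\mathcal V(L_i)\le\Big(1-\frac1{2a}\Big)^i\mathcal V(L_0)+\frac{2aJ^*}{r\mu}\,\delta^2 .$$

**Proof** Put $\varepsilon=\delta^2/(r\mu)$, which is less than $1$ in both cases. Suppose that $L=L_i$ is stabilizing. Since $\mu\le r$, we have $\delta<r$, so $L^+=L_{i+1}$ exists. By (10),

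$$N=-\begin{bmatrix}\Delta G_{ux}&\Delta G_{uu}\end{bmatrix}\begin{bmatrix}I\\-L^+\end{bmatrix},$$

and therefore

$$N^{\mathrm T}G_{uu}^{-1}N\preceq\frac{\delta^2}{r}\big(I+(L^+)^{\mathrm T}L^+\big)\preceq\varepsilon C_{L^+}.$$

Lemma 1 and induction prove statement 1.

In DT, (8) with $c=1$ reads

$$(1-\varepsilon)\mathcal V(L_{i+1})\le(1-1/a)\mathcal V(L_i)+\varepsilon J^*.$$

If $\varepsilon\le1/(2a)$, this recursion has contraction factor $(1-1/a)/(1-\varepsilon)\le1-1/(2a)$ and fixed point $\varepsilon J^*/(1/a-\varepsilon)\le2a\varepsilon J^*$. Statement 2 follows. □

No CT analogue of statement 2 is claimed, since there $\nu(L^+)$ depends on the size of the gain.

## 4 Learning-based policy iteration

In DT, the learning-based algorithm of [8, Procedure 6] computes from input-state data a matrix $\check\Lambda$, which equals $\Lambda=[A\ \ B]^{\mathrm T}$ when the data are exact and persistently exciting. Writing $\check\Lambda=[\check A\ \ \check B]^{\mathrm T}$, the algorithm is exact PI for the pair $(\check A,\check B)$. Let $\check V_L$ and $\check G$ denote the cost matrix and the map (3) for this pair. The following corollary recovers [8, Theorem 3].

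**Corollary 1** *Let Assumption 1 hold in DT. For all $h,\eta>0$, there are $f>0$ and an integer $i^*$ with the following property. If $L_0\in\mathcal L_h$ and $\|\check\Lambda-\Lambda\|<f$, then the learning-based iterates exist, remain in $\mathcal L_h$, and satisfy $\|\check V_{L_i}-V^*\|<\eta$ for all $i\ge i^*$.*

**Proof** The set $\mathcal L_h$ is compact. It is bounded because $\operatorname{Tr}(L^{\mathrm T}RL)\le J(L)\le p$. If gains in $\mathcal L_h$ converge to $L$, then a subsequence of their cost matrices converges to some $V\succeq Q$ with $\mathcal D_L(V)=C_L$ and $\operatorname{Tr}V\le p$. Hence $L\in\mathcal L_h$ by (F1).

The pairs $(L,\check\Lambda)$ for which $\check A-\check BL$ is Schur form an open set containing $\mathcal L_h\times\{\Lambda\}$, and $\check V_L$ is continuous on this set. So for each $\delta>0$ there is $f>0$ such that $\|\check\Lambda-\Lambda\|<f$ implies, for all $L\in\mathcal L_h$, that $\check V_L$ exists and

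$$\|\check V_L-V_L\|\le\delta,\qquad\|\check G(\check V_L)-G(V_L)\|\le\delta .$$

Each step taken from $\mathcal L_h$ is then a step of Procedure 1 with error at most $\delta$. If $\delta$ obeys the upper bound in (11), the induction in Theorem 1 keeps the iterates in $\mathcal L_h$ and gives

$$\|\check V_{L_i}-V^*\|\le\delta+(1-1/a)^ih+\gamma(s\delta)^2 .$$

Choose $\delta$ small and then $i^*$ large. □

## 5 Illustrative example

Consider the scalar DT problem with $A=0$ and $B=Q=R=1$. Here $V_L=(1+L^2)/(1-L^2)$ for $|L|<1$, so $L^*=0$, $V^*=a=\mu=1$ and $r=2$. Start from $L_0=0$ and, for $\ell\in[0,1]$, take

$$\Delta G_0=\frac{2\ell}{1+\ell^2}\begin{bmatrix}\ell&1\\1&-\ell\end{bmatrix},\qquad \delta=\|\Delta G_0\|=\frac{2\ell}{\sqrt{1+\ell^2}} .$$

Then $L_1=\ell$, and the proof of Theorem 2 uses $\varepsilon=2\ell^2/(1+\ell^2)$. For $\ell<1$,

$$\mathcal V(L_1)=\frac{2\ell^2}{1-\ell^2}=\varepsilon J(L_1),$$

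so (8) holds with equality. For $\ell=1$, we have $\delta^2=r\mu$ and $L_1$ is not stabilizing. Thus the threshold in statement 1 of Theorem 2 cannot be raised in general.

## 6 Conclusion

For stabilizable systems with positive definite weights, the small-disturbance ISS of policy iteration follows from inequality (9), evaluated at the current gain and at the optimal gain. The argument is the same in discrete and continuous time, and it recovers or improves the constants of [8]. In discrete time, it also gives a noise bound, a rate and an ultimate error bound that hold for every stabilizing initial gain.
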